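# The Price of Markov Policies in Reinforcement Learning with Once-per-Episode Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning with once-per-episode feedback, a trajectory succeeds with a probability that is a logistic function of its features, and an optimal policy may need to remember its past. We ask what fraction of the optimal success probability remains if it cannot. For sum-decomposable features, horizon $H$ and reward parameters of norm at most $B$, we show that the worst-case loss is quasi-polynomial. Some Markov policy always attains an $\exp(-\mathrm{polylog}(BH))$ fraction of the optimum, whatever the numbers of states, actions and features. Standard arguments lose a factor exponential in $B$ or $H$. Conversely, on some instances no Markov policy attains more than a $B^{-\Omega(\log B/\log\log B)}$ fraction. Both proofs rest on additive combinatorics.

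## 1 Introduction

Chatterji, Pacchiano, Bartlett and Jordan [CPBJ21] introduced a model of reinforcement learning in which each episode ends with a single binary label, drawn from a logistic model of the trajectory. The learner tries to maximize the probability of a positive label. They point out that the optimal policy can depend on the history even when the features are a sum of per-step terms. Their planner therefore tracks running sums, while their experiment trains a policy that sees only the current state. Later work on binary feedback changes the objective to the expected total reward, for which Markov policies suffice [DWD+25, LWD+26].

We keep the original objective and ask *how much success probability the best Markov policy gives up*.

Standard arguments allow an exponential loss. The uniformly random policy is within a factor $|\mathcal A|^H$ of optimal. Optimizing an exponential utility, which Markov policies do exactly [HM72], is within a factor of about $e^{B/2}$. We know of no subexponential bound in the literature. An exponential loss also looks plausible, since an agent without memory can be forced to guess its running sum afresh at every step.

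We show that the loss is at most quasi-polynomial in $BH$ (Theorem 3.2). The agent cannot avoid wrong guesses, but their effects can be made to cancel exactly. The argument applies to any function of an integer-valued total reward with values in $[0,1]$, including threshold objectives (Theorem 3.3).

We also show that the loss is not polynomial (Theorem 3.4). A construction in the style of Behrend [Beh46] prevents all cancellation for about $\log B/\log\log B$ steps, and over those steps the loss compounds at the rate $B^{\Theta(1)}$ per step. The two results determine the type of growth but not the power of the logarithm, which we place between $2$ and $28$.

Section 2 describes the setting and Section 3 states the results. Sections 4 and 5 cover further related work and open questions. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$. An *interval* is a possibly empty set of consecutive integers. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between statements. The logistic function is $\mu(z)=1/(1+e^{-z})$. It satisfies
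$$\mu(z)=\frac{e^{z/2}}{2\cosh(z/2)},\qquad \mu(z+1)\le e\,\mu(z). \tag{1}$$

### 2.2 The Setting

An MDP has finite state and action spaces $\mathcal S,\mathcal A$, a transition law $\mathbb P$, an initial distribution and a horizon $H$. Trajectories are elements $\tau=(s_1,a_1,\dots,s_H,a_H)$ of $\Gamma=(\mathcal S\times\mathcal A)^H$. The following assumptions are taken from [CPBJ21].

**Assumption 2.1 (Bounded logistic model).** A trajectory $\tau$ succeeds with probability $\mu(\mathbf w_\star^\top\phi(\tau))$, where $\|\mathbf w_\star\|_2\le B$ and $\|\phi(\tau)\|_2\le1$ for all $\tau\in\Gamma$.

**Assumption 2.2 (Sum-decomposable features).** We have $\phi(\tau)=\sum_{h=1}^H\phi_h(s_h,a_h)$.

We call $r_h=\mathbf w_\star^\top\phi_h$ the *score* at step $h$ and $X=\sum_h r_h(s_h,a_h)$ the total score. The assumptions give $|X|\le B$ on $\Gamma$. Conversely, any scores with this property arise from the one-dimensional model $\mathbf w_\star=B$, $\phi_h=r_h/B$.

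A general policy may use the entire history. A *Markov* policy draws $a_h$ from a distribution that depends only on $h$ and $s_h$. Each pair $(h,s)$ is met at most once per episode, so every Markov policy is a mixture of deterministic Markov policies.

Let $V_\star$ be the largest success probability of any policy, and $V_{\mathsf M}$ the largest of any Markov policy. We study
$$\mathsf{Price}(B,H):=\sup\frac{V_\star}{V_{\mathsf M}},$$
where the supremum is over all instances of horizon $H$ that satisfy both assumptions. It places no restriction on $|\mathcal S|$, $|\mathcal A|$ or the feature dimension. By (1), a Markov maximizer of $\mathbb E[e^{X/2}]$ gives the baseline $\mathsf{Price}(B,H)\le\cosh(B/2)$.

## 3 The Best Markov Policy Under Trajectory Labels

We begin with three elementary examples, proved in Appendix D. They explain why we compare success probabilities multiplicatively and why Assumption 2.2 is needed.

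**Proposition 3.1.**

(a) For every $\varepsilon>0$ there is an instance satisfying both assumptions, for some $B$ and $H$, with $V_\star\ge1-\varepsilon$ and $V_{\mathsf M}\le\varepsilon$.

(b) For every $B$ there is an instance satisfying both assumptions with $H=3$ and $1-V_{\mathsf M}\ge\frac14e^{B/6}(1-V_\star)$.

(c) For every $B$ and even $H$ there is an instance satisfying Assumption 2.1 with $V_\star\ge\frac12$ and $V_{\mathsf M}\le2^{-H/2}+e^{-B}$.

### 3.1 A Quasi-Polynomial Upper Bound

**Theorem 3.2.** For all $B\ge1$ and $H\ge1$,
$$\mathsf{Price}(B,H)\le\min\Big\{e\,(6BH)^H,\ \exp\big(C\log^{28}(2BH)\big)\Big\}.$$

The first bound comes from guessing the running score at every step. The second is our main result, and it follows from a statement about arbitrary objectives.

**Theorem 3.3.** Let $n\ge\max\{H,2\}$ be an integer. Suppose that the scores are nonnegative integers and that $X\le n$ on $\Gamma$. Let $u:\mathbb Z\to[0,1]$ be any function such that $v:=\max_\pi\mathbb E^\pi[u(X)]\ge e^{-n}$. Then some deterministic Markov policy satisfies
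$$\mathbb E[u(X)]\ge v\exp(-C\log^{28}n).$$

Any $v>0$ meets the condition $v\ge e^{-n}$ once $n$ is enlarged to $\lceil\log(1/v)\rceil$.

**Proof sketch.** An optimal policy keeps its running score in a counter. If the counter is overwritten at step $h$ by a fresh sample that depends only on $s_h$, then the policy is Markov at that step. Such a *reset* causes two errors, one in the counter and one in a log-likelihood ratio. For the right reset distribution the error vector of a single reset is symmetric. The errors of consecutive resets are dependent, however, and their sum need not be symmetric.

We cut the episode into polylogarithmically many blocks and examine them from last to first. Within each block, some likely error of resetting at *every* step is cancelled by a short list of likely errors of resetting on subintervals (Lemma A.1). A block is traversed only once, so we can use only one entry of its list. Our choice also changes the lists of the blocks still to be examined.

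An online coloring lemma (Lemma A.2) shows that the choices can still be made so that some of the chosen errors sum to zero, and one of those resets an entire block. That block becomes Markov at a quasi-polynomial cost. Polylogarithmically many repetitions finish the proof, which is given in Appendix B.

### 3.2 A Superpolynomial Lower Bound

**Theorem 3.4.** For all sufficiently large $B$ and all $H\ge3$,
$$\mathsf{Price}(B,H)\ge B^{\,c\min\{H,\ \log B/\log\log B\}}.$$
Moreover, there are instances with $|\mathcal S|,|\mathcal A|,H\le B$ and $V_\star/V_{\mathsf M}\ge B^{\,c\sqrt{\log B/\log\log B}}$.

Together with Theorem 3.2, this gives $\mathsf{Price}(B,H)=B^{\Theta(H)}$ for $3\le H\le\log B/\log\log B$. For longer horizons that are still polynomial in $B$, it gives
$$\exp\big(\log^{2-o(1)}B\big)\le\mathsf{Price}(B,H)\le\exp\big(O(\log^{28}B)\big).$$
The second statement of the theorem rules out a polynomial bound even if it may also depend on $|\mathcal S|$ and $|\mathcal A|$.

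**Proof sketch.** In each stage the agent is shown a lattice point on a sphere and must repeat it after it has been hidden. The score encodes the difference. The points of later stages lie in hyperplanes parallel to the tangent hyperplanes at the agent's earlier answers, so no later error can cancel an earlier one. Finally, the episode is aborted at random in a way that turns $\mu(X)$ into a multiple of $1/\cosh(X/2)$. This penalizes errors of both signs. The proof is in Appendix C.

## 4 Additional Related Work

Derman and Strauch [DS66] showed that a Markov policy can match the per-step marginals of any policy, and our resets are modeled on their construction. For a general utility of the total reward it suffices to append the running sum to the state [BR14]. Marthe, Garivier and Vernade [MGV23] study which objectives dynamic programming can optimize without this augmentation.

Separations between Markov and history-dependent policies are known for partially observed problems [SJJ94], for state-entropy objectives [MDR22] and, by a constant factor, for $\max@k$ objectives [PBC26]. Our ratio is an analogue of the adaptivity gap in stochastic optimization [DGV08]. The difference is that a Markov policy still observes the state and loses only the running sum.

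## 5 Discussion

Additivity of the score is enough to stop the cost of forgetting from compounding exponentially, but not enough to make it polynomial. Our upper bound is an asymptotic statement. Its exponent is not optimized, and it beats the exponential baselines only for very large parameters.

Besides the true exponent, two questions remain open. We do not know whether the dependence on $H$ can be removed from the quasi-polynomial bound. Also, the logistic instances of Theorem 3.4 have a very small $V_\star$, so a polynomial bound might hold when $V_\star\ge1/2$. Such a bound would have to use more about $\mu$, such as its monotonicity, because the loss in Theorem 3.3 can be superpolynomial even when $v=1$ (Remark C.2).

## Appendix A: Technical Lemmas

The first lemma uses dissociated sets [TV06] and the rounding method of Beck and Fiala [BF81]. The rounding is applied to repeatedly halved intervals, as in the necklace-splitting algorithm of Alon and Graur [AG21].

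**Lemma A.1 (Short relations).** Let $n$ be a sufficiently large integer and $m=\lceil C\log^2n\rceil$. Let $T$ be an interval with $|T|\le n$. Let $(\delta_h)_{h\in T}$ be random vectors in $\mathbb Z^2$ on a finite probability space. Suppose that each $\delta_h$ has the same law as $-\delta_h$, and that $\Pr(\|\delta_h\|_\infty>4n^2)\le2e^{-n}$.

For an interval $I\subseteq T$ put $\delta_I=\sum_{h\in I}\delta_h$. Call a pair $(I,z)$ *likely* if $\|z\|_\infty\le4n^3$ and $\Pr(\delta_I=z)\ge n^{-10}$. Then there are likely pairs $(I_1,z_1),\dots,(I_m,z_m)$, not necessarily distinct, with
$$I_1=T\qquad\text{and}\qquad z_1+\dots+z_m=0.$$

**Proof.** The pair $(\emptyset,0)$ is likely, so it suffices to find at most $m$ pairs.

*Step 1: small coordinates.* Let $D$ be the set of $z$ such that $(\{h\},z)$ is likely for some $h$. By symmetry, $D=-D$. Let $\{b_1,\dots,b_\ell\}$ be a maximal subset of $D$ whose subset sums are all distinct. Then $2^\ell\le(8\ell n^3+1)^2$, so $\ell=O(\log n)$.

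By maximality, every $z\in D$ is a combination of the $b_i$ with coefficients in $\{-1,0,1\}$. Hence there is an odd map $f:\mathbb Z^2\to\{-1,0,1\}^\ell$ that vanishes outside $D$ and satisfies $z=\sum_if(z)_ib_i$ on $D$. Put $F_I=\sum_{h\in I}f(\delta_h)$. Since $f$ is odd and each $\delta_h$ is symmetric, $\mathbb E[F_T]=0$.

*Step 2: a fractional relation.* Call an outcome $\omega$ *good* if $(I,\delta_I(\omega))$ is likely for every interval $I\subseteq T$. There are at most $n^2$ nonempty intervals and at most $81n^6$ vectors with $\|z\|_\infty\le4n^3$. The probability of a bad outcome is therefore at most
$$2ne^{-n}+81n^{-2}\le\frac1{2n}.$$
Since $\|F_T\|_\infty\le n$, it follows that $\|\mathbb E[F_T\mid\text{good}]\|_\infty\le1$.

By Carathéodory's theorem, this conditional mean is a convex combination of the values of $F_T$ at good outcomes $\omega_0,\dots,\omega_\ell$. Let $\omega_0$ have the largest coefficient, and divide by that coefficient. This gives weights $\alpha_j\in[0,1]$ with
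$$\Big\|F_T(\omega_0)+\sum_{j=1}^\ell\alpha_jF_T(\omega_j)\Big\|_\infty\le\ell+1. \tag{2}$$

*Step 3: rounding.* A *piece* consists of a good outcome $\omega$, an interval $I$ and a weight in $[0,1]$. Its vector is $F_I(\omega)$, and it is *fractional* if its weight is neither $0$ nor $1$. Start with the $\ell$ pieces $(\omega_j,T,\alpha_j)$ and repeat the following $\lceil\log_2n\rceil$ times.

1. Cut every fractional piece of length greater than one into two nearly equal halves with the same weight.
2. While more than $\ell$ pieces are fractional, their vectors are linearly dependent. Move their weights along a dependence until one weight reaches $0$ or $1$.

Both operations preserve the weighted sum of the vectors, and each repetition adds at most $\ell$ pieces. At the end at most $\ell$ pieces are fractional, and each of those has length one. Discard them. By (2), the integer vector
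$$y:=F_T(\omega_0)+\sum_{\text{pieces of weight }1}F_I(\omega)$$
satisfies $\|y\|_\infty\le2\ell+1$.

At a good outcome every $\delta_h$ lies in $D$. Mapping the $i$th unit vector to $b_i$ therefore gives
$$\delta_T(\omega_0)+\sum_{\text{pieces of weight }1}\delta_I(\omega)-\sum_{i=1}^\ell y_ib_i=0.$$
Each $\delta$-term comes from a likely pair. The term $-y_ib_i$ is a sum of $|y_i|$ elements of $D$. In total we have used at most $1+\ell(1+\lceil\log_2n\rceil)+\ell(2\ell+1)=O(\log^2n)$ likely pairs. ∎

The second lemma finds disjoint sets with equal sums. For a fixed sequence this follows from the sunflower lemma, as in [ES92]. Here each element must be colored before the next one is determined. We use the Fourier transform of a lazy random sum, a device familiar from Littlewood–Offord theory [KKS95].

**Lemma A.2 (Online coloring).** Let $G$ be a finite abelian group, $m\ge2$ and $\Lambda=\log(8m|G|)$. There is an integer $L=O(m^2\Lambda^3)$ with the following property.

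Suppose that, for each $i\in[L]$, an element $Z_i\in G$ is given as a function of colors $c_1,\dots,c_{i-1}\in[m]$. Then there are colors $c_1,\dots,c_L$ and nonempty sets $J_j\subseteq\{i:c_i=j\}$, for $j\in[m]$, such that $\sum_{i\in J_j}Z_i$ does not depend on $j$.

**Proof.** Put $\varepsilon=1/(216^2m\Lambda^2)$ and $L=\lceil4m\Lambda/\varepsilon\rceil$. Draw the colors independently and uniformly. For a character $\chi$ of $G$ and a color $j$, define
$$\zeta_i=1-\chi(Z_i),\qquad W=\frac1m\sum_i|\zeta_i|^2,\qquad M=\sum_i\Big(\mathbf 1\{c_i=j\}-\frac1m\Big)\zeta_i.$$
Note that $|\zeta_i|\le2$ and $\operatorname{Re}\zeta_i=|\zeta_i|^2/2$.

*A good coloring.* Let $Y$ be one of $\pm\operatorname{Re}M,\pm\operatorname{Im}M$. It is a sum of martingale differences bounded by $2$, with conditional variances at most $|\zeta_i|^2/m$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(\sqrt\varepsilon Y-\varepsilon W)\le1$. Thus $Y\le\sqrt\varepsilon W+\Lambda/\sqrt\varepsilon$ except with probability $e^{-\Lambda}$.

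By a Chernoff bound, each color appears at least $L/(2m)$ times except with probability $e^{-L/(8m)}\le e^{-\Lambda}$. We have listed at most $5m|G|$ bad events, so some coloring avoids them all. Fix such a coloring. Writing $t=\varepsilon W$, we have for every $\chi$ and $j$
$$\varepsilon|M|\le2\sqrt\varepsilon\,(t+\Lambda). \tag{3}$$

*Comparing the colors.* Let $\nu_j$ be the law of $\sum_{i\in J}Z_i$, where $J$ contains each index of color $j$ independently with probability $\varepsilon$. Let $\nu$ be the law of $\sum_{i\le L}N_iZ_i$, where the $N_i$ are independent Poisson variables of mean $\varepsilon/m$. Their Fourier transforms satisfy
$$\widehat\nu_j(\chi)=\prod_{c_i=j}(1-\varepsilon\zeta_i),\qquad \widehat\nu(\chi)=\exp\Big(-\frac\varepsilon m\sum_i\zeta_i\Big),\qquad|\widehat\nu(\chi)|=e^{-t/2}.$$
We have $|\log(1-z)+z|\le|z|^2$ for $|z|\le1/2$, and $\sum_{c_i=j}|\zeta_i|^2=W+2\operatorname{Re}M$. By (3), $\widehat\nu_j(\chi)=\widehat\nu(\chi)e^{\Delta}$ with
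$$|\Delta|\le\varepsilon|M|+\varepsilon^2(W+2|M|)\le3\sqrt\varepsilon\,(t+\Lambda).$$

- If $t\le8\Lambda$, then $|\Delta|\le1/(8\sqrt m)$, and so $|\widehat\nu_j(\chi)-\widehat\nu(\chi)|\le|\widehat\nu(\chi)|/(4\sqrt m)$.
- If $t>8\Lambda$, then $|\Delta|\le t/4$, and both transforms have modulus at most $e^{-2\Lambda}$.

Obtain $\nu_j'$ from $\nu_j$ by removing the mass contributed by $J=\emptyset$. This mass is at most $e^{-\varepsilon L/(2m)}\le e^{-2\Lambda}$. Hence, for every $\chi$,
$$|\widehat{\nu_j'}(\chi)-\widehat\nu(\chi)|\le\frac{|\widehat\nu(\chi)|}{4\sqrt m}+3e^{-2\Lambda}.$$
The trivial character shows that $\sum_\chi|\widehat\nu(\chi)|^2\ge1$. Also $3\sqrt{|G|}\,e^{-2\Lambda}\le1/(4\sqrt m)$. The triangle inequality and Parseval's identity now give $\|\nu_j'-\nu\|_2\le\|\nu\|_2/(2\sqrt m)$, and so
$$\sum_{j=1}^m\|\nu_j'-\nu\|_2^2\le\tfrac14\|\nu\|_2^2.$$
If every point of $G$ were a zero of some $\nu_j'$, the left side would be at least $\|\nu\|_2^2$. So some point lies in the support of every $\nu_j'$, which is the claim. ∎

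## Appendix B: Proof of the Upper Bound

Sections B.1–B.3 use the setting of Theorem 3.3. Increasing $n$ preserves its hypotheses, so we may assume that $n$ exceeds any given absolute constant.

Let $m=O(\log^2n)$ be as in Lemma A.1. Let $L$ be given by Lemma A.2 for $G=(\mathbb Z/n^4\mathbb Z)^{2m}$. Here $\Lambda=O(\log^3n)$, so
$$L=O(\log^{13}n).$$

A *partial Markov policy* $\theta$ prescribes a rule $\theta_h(\cdot\mid s)$ at some of the steps. The other steps are *free*. Let $v(\theta)$ be the maximum of $\mathbb E[u(X)]$ over policies that follow the prescribed rules. By backward induction, this maximum is attained by a policy $\sigma$ whose action at each free step is a function of $s_h$ and the running score $x_h=\sum_{i<h}r_i(s_i,a_i)$. We define $\sigma$ for every integer value of $x_h$.

Under $\sigma$, the pairs $(s_h,x_h)$ for $1\le h\le H+1$ form a Markov chain. Write $K_h$ for its kernels and $\rho_h$ for its marginals.

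We will modify $\sigma$ as follows. The agent keeps a *counter*, initially zero, and adds each score to it. It acts as $\sigma$ would if the counter were the running score. In a *reset* at step $h$, just before acting, it replaces the counter by a fresh sample from a distribution $R_h(\cdot\mid s_h)$.

Write $p_h$ and $p_h'$ for the (state, counter) pair before and after this replacement, with $p_h'=p_h$ if there is no reset. Then $p_{h+1}\sim K_h(p_h',\cdot)$. The *drift* of a reset is the old counter minus the new one. If all the drifts sum to zero, the final counter equals $X$.

### B.1 Resets Within One Block

Fix a block of steps $T=\{\alpha,\dots,\beta-1\}$. Let $P^I_p$ be the law of the process on this block when $p_\alpha=p$ and resets occur exactly at the steps in $I$. Let $\mathbb E^I_p$ be its expectation.

**Lemma B.1.** Let $g:\mathcal S\times\mathbb Z\to[0,1]$ satisfy $\gamma:=\rho_\beta(g)\ge e^{-3n}$. There are reset distributions $(R_h)_{h\in T}$ and, for each $j\in[m]$, an interval $I_j\subseteq T$, a vector $z_j=(z_j',z_j'')\in\mathbb Z^2$ and a function $g^j:\mathcal S\times\mathbb Z\to[0,1]$ such that:

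(i) $I_1=T$, $\ \sum_jz_j=0$ and $\|z_j\|_\infty\le4n^3$;

(ii) $\rho_\alpha(g^j)\ge n^{-10}\gamma$;

(iii) for every pair $p$,
$$\mathbb E_p^{\emptyset}[g(p_\beta)]\ge g^j(p),\qquad \mathbb E_p^{I_j}\big[g(p_\beta)\,\mathbf 1\{\text{total drift}=z_j'\}\big]\ge e^{-1-z_j''/n}\,g^j(p).$$

**Proof.** We use the Doob transform of the chain by $g$. Put $g_\beta=g$ and $g_h=K_hg_{h+1}$, and define
$$Q_h(p)=\frac{\rho_h(p)g_h(p)}\gamma,\qquad \widetilde K_h(p,\bar p)=\frac{K_h(p,\bar p)\,g_{h+1}(\bar p)}{g_h(p)}\quad\text{when }g_h(p)>0.$$
Each $Q_h$ is a probability distribution, and $Q_h\widetilde K_h=Q_{h+1}$. Let $R_h(\cdot\mid s)$ be the conditional law of the counter under $Q_h$ given the state $s$. If $s$ has probability zero, let it be the point mass at $0$.

For $p$ in the support of $Q_\alpha$, define $Q^I_p$ like $P_p^I$ but with $\widetilde K_h$ in place of $K_h$. Let $Q^I$ be its average over $p\sim Q_\alpha$. A reset preserves $Q_h$, so under every $Q^I$ both $p_h$ and $p_h'$ have law $Q_h$. On the support of $Q_h$, put
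$$\Phi_h(s,x)=\big(x,\ \lfloor n\log g_h(s,x)\rfloor\big),\qquad\delta_h=\Phi_h(p_h)-\Phi_h(p_h').$$

We check the hypotheses of Lemma A.1 under $Q^T$. Given $s_h$, the two counters at step $h$ are independent and identically distributed, so $\delta_h$ is symmetric. Both counters lie in $[0,n]$. Moreover $g_h\le1$, and
$$Q_h(g_h<e^{-4n})\le e^{-4n}/\gamma\le e^{-n}.$$
Hence $\|\delta_h\|_\infty\le4n^2$ except with probability $2e^{-n}$. Lemma A.1 now supplies likely pairs $(I_j,z_j)$ satisfying (i).

Define
$$g^j(p)=g_\alpha(p)\,Q_p^{I_j}(\delta_{I_j}=z_j)$$
on the support of $Q_\alpha$, and $g^j=0$ elsewhere.

For a nonempty interval $I$, the processes $Q^I$ and $Q^T$ enter $I$ with the same marginal and evolve in the same way within it. So $\delta_I$ has the same law under both, and this is trivially true for $I=\emptyset$. Therefore
$$\rho_\alpha(g^j)=\gamma\,Q^T(\delta_{I_j}=z_j)\ge\gamma n^{-10},$$
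which is (ii).

The first inequality in (iii) holds because $\mathbb E^\emptyset_p[g(p_\beta)]=g_\alpha(p)\ge g^j(p)$. For the second, we may assume that $Q_\alpha(p)>0$. Every path $\omega$ of positive $Q^I_p$-probability satisfies
$$\frac{Q^I_p(\omega)}{P^I_p(\omega)}=\prod_{h\in T}\frac{g_{h+1}(p_{h+1})}{g_h(p_h')}=\frac{g(p_\beta)}{g_\alpha(p)}\prod_{h\in I}\frac{g_h(p_h)}{g_h(p_h')}.$$
Suppose that $\delta_I(\omega)=(z',z'')$. Then the total drift is $z'$, and the last product is at most $e^{(z''+|I|)/n}\le e^{1+z''/n}$. Thus
$$P_p^I(\omega)\,g(p_\beta)\ge e^{-1-z''/n}\,g_\alpha(p)\,Q^I_p(\omega).$$
Summing over these paths with $(I,z)=(I_j,z_j)$ proves (iii). ∎

### B.2 Making One Block Markov

**Lemma B.2.** Suppose that $\theta$ has $k\ge L$ free steps and that $v(\theta)\ge e^{-2n}$. Then $\theta$ extends to a partial Markov policy $\theta'$ with at most $k-\lfloor k/L\rfloor$ free steps and
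$$v(\theta')\ge(en^{10})^{-L}\,v(\theta).$$

**Proof.** Partition $[H]$ into intervals $T_1,\dots,T_L$, each containing at least $\lfloor k/L\rfloor$ free steps. Number them backwards, so that $T_1$ ends at step $H$.

*Choosing the resets.* Put $g^{(0)}(s,x)=u(x)$, so that $\rho_{H+1}(g^{(0)})=v(\theta)$. In round $i$, apply Lemma B.1 to the block $T_i$ and the function $g^{(i-1)}$, resolving any choices by a fixed rule. This gives intervals $I_{i,j}$ and vectors $z_{i,j}$ for $j\in[m]$. A color $c_i\in[m]$ then selects $g^{(i)}:=g^{c_i}$.

By (ii), whatever the colors, the mean of $g^{(i)}$ at the start of $T_i$ is at least $n^{-10i}v(\theta)\ge e^{-3n}$. So every round is well defined.

The vector $Z_i=(z_{i,1},\dots,z_{i,m})\bmod n^4$ is an element of $G$ determined by $c_1,\dots,c_{i-1}$. Fix the colors and the sets $J_1,\dots,J_m$ given by Lemma A.2, and put $J=\bigcup_jJ_j$. By (i),
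$$\sum_{i\in J}z_{i,c_i}=\sum_{j=1}^m\sum_{i\in J_j}z_{i,j}\equiv\sum_{j=1}^m\sum_{i\in J_1}z_{i,j}=0\pmod{n^4}.$$
The coordinates on the left have absolute value at most $4n^3L<n^4$. Hence
$$\sum_{i\in J}z_{i,c_i}=0\quad\text{in }\mathbb Z^2. \tag{4}$$

*The value of the resetting agent.* Consider the agent that resets on $I_{i,c_i}$ for each $i\in J$, and nowhere else. Let $\mathcal E_i$ be the event that the total drift in $T_l$ equals $z'_{l,c_l}$ for every $l\in J$ with $l\le i$. We claim that, started from a pair $p$ at the beginning of $T_i$,
$$\mathbb E\big[u(\text{final counter})\,\mathbf 1_{\mathcal E_i}\big]\ge g^{(i)}(p)\prod_{l\in J,\ l\le i}e^{-1-z''_{l,c_l}/n}.$$
This follows by induction on $i$ from the Markov property of the pair process. The inductive step uses the first inequality of (iii) when $i\notin J$ and the second when $i\in J$.

Take $i=L$ and average over $p\sim\rho_1$. By the first coordinate of (4), the final counter equals $X$ on $\mathcal E_L$. By the second coordinate, the product equals $e^{-|J|}$. Since $u\ge0$,
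$$\mathbb E[u(X)]\ge e^{-L}\rho_1(g^{(L)})\ge(en^{10})^{-L}v(\theta).$$

*The new rules.* Choose $i\in J_1$, which is possible because $J_1$ is nonempty. The agent resets at every step of $I_{i,1}=T_i$. At each such step, the law of its action given the entire past depends only on the current state. Add these laws to $\theta$ to obtain $\theta'$. At the steps already prescribed by $\theta$, the agent ignores its counter and follows $\theta$.

Finally, replace the agent by the policy that draws each action from its conditional law given the observed history. This policy induces the same distribution on trajectories and follows $\theta'$. Hence $v(\theta')\ge\mathbb E[u(X)]$. ∎

### B.3 Proof of Theorem 3.3

Start with every step free, and apply Lemma B.2 as long as at least $L$ steps are free. Each application multiplies the number of free steps by at most $1-1/(2L)$. So there are $O(L\log n)$ applications, and together they lose a factor of at most
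$$\exp\big(O(L^2\log^2n)\big)=\exp\big(O(\log^{28}n)\big).$$
This is at most $e^n$ for large $n$, so the hypothesis $v(\theta)\ge e^{-2n}$ holds throughout.

Suppose that $k<L$ free steps remain. At each of them, act as $\sigma$ would with a running score drawn uniformly from $\{0,\dots,n\}$. The resulting policy is Markov, and it gives every trajectory at least $(n+1)^{-k}$ times its probability under $\sigma$. Its value is therefore at least
$$(n+1)^{-k}\,v(\theta). \tag{5}$$
Some deterministic Markov policy does at least as well. ∎

### B.4 Proof of Theorem 3.2

Put $x_0=\sum_h\min r_h\ge-B$ and $\bar r_h=\lfloor H(r_h-\min r_h)\rfloor$. The total $\bar X$ of these integer scores lies in $[0,2BH]$ and satisfies
$$0\le X-x_0-\bar X/H\le1.$$
Let $u(x)=\mu(x_0+x/H)$. By (1), $u(\bar X)\le\mu(X)\le e\,u(\bar X)$.

Take $n=\lceil2BH\rceil+2\le5BH$. Then $n\ge H$ and $u(\bar X)\ge\mu(-B)\ge e^{-n}$. Theorem 3.3 gives
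$$V_{\mathsf M}\ge e^{-1}V_\star\exp(-C\log^{28}n).$$
The argument for (5) applies to any number of free steps. With all $H$ steps free it gives $V_{\mathsf M}\ge e^{-1}(6BH)^{-H}V_\star$. ∎

## Appendix C: Proof of the Lower Bound

In the constructions of this appendix and the next, the state records the step number, and scores that are not specified are zero.

### C.1 Errors That Cannot Cancel

Let $q\ge6$ be even, $1\le k\le q/6$ and $D=q^{q/2}$. Inner products of vectors in $\{0,\dots,q-1\}^q$ take at most $q^3$ values. As in [Beh46], there is therefore a set $E$ of at least $q^{q-3}$ such vectors with the same Euclidean norm.

Let $i\le k$ and $\mathbf a_1,\dots,\mathbf a_{i-1}\in E$. By the pigeonhole principle, there is a subset of $E$ of size at least $q^{q-3i}\ge D$ on which each function $\langle\mathbf a_j,\cdot\rangle$, $j<i$, is constant. Fix such a subset $E(\mathbf a_{<i})$ of size exactly $D$.

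Put $M=q^{2q}$ and $\iota(\mathbf y)=\sum_{l=1}^qy_l\,q^{2(l-1)}$, so that $\iota$ maps $E$ into $[0,M]$.

**Lemma C.1.** Suppose that $\mathbf a_i,\boldsymbol\xi_i\in E(\mathbf a_{<i})$ for all $i\in[k]$, and put $Z=\sum_i(\iota(\boldsymbol\xi_i)-\iota(\mathbf a_i))$. If $Z=0$, then $\boldsymbol\xi_i=\mathbf a_i$ for all $i$.

**Proof.** The coordinates of $\mathbf y=\sum_i(\boldsymbol\xi_i-\mathbf a_i)$ have absolute value less than $q^2$. Thus $\iota(\mathbf y)=0$ forces $\mathbf y=0$.

Suppose that $j$ is the least index with $\boldsymbol\xi_j\ne\mathbf a_j$. For $i>j$ we have $\langle\mathbf a_j,\boldsymbol\xi_i-\mathbf a_i\rangle=0$ by construction. Since $\boldsymbol\xi_j$ and $\mathbf a_j$ have the same norm,
$$\langle\mathbf a_j,\mathbf y\rangle=\langle\mathbf a_j,\boldsymbol\xi_j-\mathbf a_j\rangle=-\tfrac12\|\boldsymbol\xi_j-\mathbf a_j\|_2^2\ne0.$$
This is a contradiction. ∎

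**Remark C.2.** Suppose that in stage $i$ the agent is shown a uniform $\boldsymbol\xi_i\in E(\mathbf a_{<i})$ and then chooses $\mathbf a_i\in E(\mathbf a_{<i})$ at a state that records only $\mathbf a_{<i}$. Give these two steps the scores $\iota(\boldsymbol\xi_i)$ and $M-\iota(\mathbf a_i)$, and let $u(x)=\mathbf 1\{x=kM\}$. Then $v=1$, while Lemma C.1 shows that every Markov policy has value $D^{-k}$. With $k=\lfloor q/6\rfloor$ and $n=2kM$, this is $n^{-\Omega(\log n/\log\log n)}$.

### C.2 Proof of Theorem 3.4

Put $\lambda=2k\log D$ and $\gamma=e^{-\lambda kM/2}$. The MDP has horizon $2k+1$, $D$ actions, and a *trap* that is never left. Stage $i\in[k]$ consists of two steps.

- **Step $2i-1$.** The state is $(\mathbf a_{<i},\boldsymbol\xi_i)$, with $\boldsymbol\xi_i$ uniform on $E(\mathbf a_{<i})$. The score is $\lambda\iota(\boldsymbol\xi_i)$. Whatever the action, the next state is $(\mathbf a_{<i})$ with probability $e^{-\lambda\iota(\boldsymbol\xi_i)/2}$, and the trap otherwise.
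- **Step $2i$.** The action selects $\mathbf a_i\in E(\mathbf a_{<i})$, and the score is $-\lambda\iota(\mathbf a_i)$. With probability $e^{-\lambda(M-\iota(\mathbf a_i))/2}$ the episode moves to the next stage, or to a final state if $i=k$. Otherwise it moves to the trap.

The trap has score $-2\lambda kM$ at step $2k+1$. Thus $|X|\le3\lambda kM\le q^{3q}$ on $\Gamma$. A trapped trajectory has $X\le-\lambda kM$, so it succeeds with probability at most $\gamma^2$.

Fix the vectors $\boldsymbol\xi_i$ and $\mathbf a_i$. The probability of avoiding the trap is $\gamma e^{-\lambda Z/2}$, and in that case $X=\lambda Z$. By (1), the probability of avoiding the trap and succeeding is
$$\frac{\gamma}{2\cosh(\lambda Z/2)}.$$
This equals $\gamma/2$ when $Z=0$, and is at most $\gamma e^{-\lambda/2}=\gamma D^{-k}$ otherwise.

The policy that answers $\mathbf a_i=\boldsymbol\xi_i$ shows that $V_\star\ge\gamma/2$. Under a deterministic Markov policy, the answers $\mathbf a_1,\dots,\mathbf a_k$ form a fixed sequence. The $\boldsymbol\xi_i$ may then be drawn independently in advance, and Lemma C.1 gives $\Pr(Z=0)=D^{-k}$. Since $\gamma\le D^{-k}$,
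$$V_{\mathsf M}\le\tfrac12\gamma D^{-k}+\gamma D^{-k}+\gamma^2\le\tfrac52\gamma D^{-k},\qquad\text{so}\qquad\frac{V_\star}{V_{\mathsf M}}\ge\frac{D^k}5.$$

For the first statement, let $q$ be the largest even integer with $q^{3q}\le B$. Then $q=\Theta(\log B/\log\log B)$ and $D=B^{1/6-o(1)}$. Take $k=\min\{\lfloor(H-1)/2\rfloor,\lfloor q/6\rfloor\}$, and pad the episode to length $H$ with steps of score zero.

For the second statement, take $k=\lfloor q/6\rfloor$ and run $q$ copies of the $k$ stages in succession. Erase the recorded answers between copies, and use the encoding $q^{2q(j-1)}\iota$ in copy $j$. The copies then occupy disjoint digits, so by Lemma C.1 the total is zero only if all $kq$ answers are correct.

The calculation above applies with $kq$ stages, $M=q^{2q^2}$ and $\lambda=2kq\log D$. It gives
$$|X|\le q^{3q^2},\qquad\frac{V_\star}{V_{\mathsf M}}\ge\frac{D^{kq}}5=\frac{(q^{3q^2})^{k/6}}5.$$
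There are at most $(2kq+1)(D^k+1)\le q^{3q^2}$ states, and the number of actions and the horizon obey the same bound. Taking the largest even $q$ with $q^{3q^2}\le B$ gives $k=\Theta(\sqrt{\log B/\log\log B})$ and $q^{3q^2}=B^{1-o(1)}$. ∎

## Appendix D: Proof of Proposition 3.1

(a) We use the classical doubling strategy. The agent makes $k$ bets. For each, it chooses a stake $a\in\{0,1,2,4,\dots,2^{k-1}\}$ at a state that records only the time. The next state records the stake and whether it was won, which happens with probability $p$. A win scores $2\lambda a$ and a loss scores $-2\lambda a$. The first step also scores $-\lambda$.

Doubling the stake until the first win and then staking zero gives $V_\star\ge(1-(1-p)^k)\mu(\lambda)$. A deterministic Markov policy uses fixed stakes. It has $X\le-\lambda$ unless it wins more than half of the total amount staked, which by Markov's inequality has probability at most $2p$. So $V_{\mathsf M}\le2p+e^{-\lambda}$. Take $p$ small, and then $k$ and $\lambda$ large.

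(b) Put $\lambda=B/6$ and $p=e^{-\lambda}$. The first step scores $-4\lambda$ with probability $p$ and zero otherwise. The second step has a single state and two actions. The safe action leads to a final score of $2\lambda$. The risky action leads to a final score of $6\lambda$ with probability $1-p$ and zero otherwise.

Taking the risk only after a bad start fails with probability at most $2p^2$. Either fixed action gives $X\le0$ with probability at least $p$, and so fails with probability at least $p/2$.

(c) At each odd step the state shows a fresh fair bit. At each even step the state records only the time, and the action is a bit. Let $\phi(\tau)=1$ if every such action repeats the preceding bit, and $\phi(\tau)=-1$ otherwise. With $\mathbf w_\star=B$ we have $V_\star=\mu(B)\ge1/2$. A Markov policy repeats all the bits with probability $2^{-H/2}$, and otherwise succeeds with probability at most $e^{-B}$. ∎
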